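\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Joint models observed only at the event time: counterexamples to a large-sample theorem and a short proof of a corrected version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Zhao and Zhang studied a Cox model whose covariates, one counting process and several absolutely continuous processes, are recorded only at the event time. Their main theorem asserts identifiability, consistency and root-$n$ Gaussian limits. We show that it cannot be proved at full strength, because it is false. The identifiability assertion fails as printed. Once two conditions are read so that regular models can satisfy them, the asymptotic assertions fail for every estimator. We then prove a corrected identifiability theorem, for a count that starts at zero, by a short argument based on one balance equation. For a modified simulation-based estimator we obtain consistency and, when the baseline hazards are finitely parametrized, Gaussian limits.
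\end{abstract}

\section{Introduction}

A joint model links an event time $T$ to a longitudinal process $Z$ through
\begin{equation}\label{model}
\lambda(t,Z(t))=\lambda_0(t)\exp(b^\top Z(t)),\qquad Z(t)=\mathcal Z(t,a).
\end{equation}
Here $\lambda$ is the hazard of $T$, the baseline $\lambda_0$ is an unknown function, and $a$ parametrizes the $\mathfrak p$-dimensional process $\mathcal Z$.

What can be learned depends on how much of $Z$ is recorded. With complete paths, partial likelihood applies \citep{cox,ag}. A missing time-dependent covariate is treated by \citet{dgm}, and counting processes seen at isolated times by \citet{wz}. In the extreme case the data are $n$ independent copies of
\begin{equation}\label{data}
O=(Z(T),T).
\end{equation}
This case was studied by \citet{zzz0}, and then, with a counting process among the covariates, by \citet{zzz}. We refer to the latter paper as ZZZ.

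The main result of ZZZ, their Theorem 3.3, makes three assertions under conditions C1--C7 recalled below.
\begin{itemize}
\item[(I)] Under C1 and C2, the model is identifiable from \eqref{data}.
\item[(II)] Under C1--C7, their simulated likelihood estimator is consistent, and its parametric part is asymptotically normal.
\item[(III)] Under C1--C7, the errors in both estimated cumulative baselines, multiplied by $\sqrt n$, converge weakly to Gaussian processes.
\end{itemize}

Our aim was a simpler proof of this theorem. We do not give one at full strength: we give counterexamples to (I), (II) and (III), and prove a corrected statement. Those to (II) and (III) concern the non-vacuous reading of the conditions explained in Remark \ref{reading}. We know of no earlier correction or other proof of the theorem.

The corrected form of (I) assumes a count that starts at zero and a positive baseline $\lambda_0$. When $a$ must be recovered from the dynamics, it also assumes a Markov condition. Its proof replaces the recursive density formulas, flows and Jacobians of ZZZ by a balance equation for the subjects still at risk. No lemma of ZZZ is used.

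Section 2 specifies the model and the estimators. Section 3 lists the conditions and results, Section 4 constructs the counterexamples, and Section 5 says what remains open. The proofs are in the Appendix.

\section{Model Specification \& Estimation}

\subsection{Model specification}

Write $Z=(J,X)$, with $J(t)\in\{0,1,2,\dots\}$ and $X(t)\in\R^d$, where $d=\mathfrak p-1$. The continuous part and the intensity of the unit jumps of $J$ are
\begin{equation}\label{spec}
X(t)=X(0)+\int_0^t\epsilon(s)\,ds,\qquad
\lambda^c(t,Z(t))=\lambda_0^c(t)\exp(b^{c\top}Z(t)).
\end{equation}
Given the whole longitudinal history, $T$ has survival function
\[
S(t)=\exp\Big(-\int_0^t\lambda(s,Z(s))\,ds\Big).
\]
Throughout, the baselines are continuous and nonnegative, $J$ does not explode, and $\E|\epsilon(t)|^2$ is locally bounded in $t$. We split the coefficients as $b=(\beta,u)$ and $b^c=(\gamma,v)$, where $\beta,\gamma$ multiply $J$ and $u,v\in\R^d$ multiply $X$.

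A \emph{setup} is a tuple $\Omega=(a,b,b^c,\lambda_0,\lambda_0^c)$, and $\Theta$ is the set of setups considered. The law of $O$ is $P_\Omega$, with density $p(\cdot\mid\Omega)$. The model is \emph{identifiable} at the true setup $\Omega_0$ if $P_\Omega=P_{\Omega_0}$ implies $\Omega=\Omega_0$.

\subsection{Estimation procedure}\label{procedure}

For each candidate $\Omega$, ZZZ simulate $N$ copies of $O$ with time step $dt$ and form a Gaussian kernel density estimate with bandwidth $h$. They maximize the resulting likelihood, using step functions for the baselines. Our negative results cover all estimators, including randomized ones, so no further details are needed.

Our positive result concerns a different estimator. Following \citet{am}, it smooths the data and the simulations with the same kernel. It is a minimum kernel discrepancy estimator in the sense of \citet{briol}. Let $K$ be the standard Gaussian density on $\R^{\mathfrak p+1}$. Put $\mu_\Omega=K*P_\Omega$, and let $\|\cdot\|$ be the $L^2$ norm.

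\medskip\noindent\textbf{Step 1}: Choose a finite set $G_n\subset\Theta$ such that every $\mu_\Omega$ is within $1/n$ of some $\mu_{\Omega'}$ with $\Omega'\in G_n$. For each $\Omega\in G_n$, draw $N=n^2|G_n|$ independent samples from $P_\Omega$, with empirical law $Q_\Omega$.

\noindent\textbf{Step 2}: With $\mathbb P_n$ the empirical law of the data, let $\check\Omega$ minimize $\|K*\mathbb P_n-K*Q_\Omega\|$ over $G_n$.

\section{Asymptotic Property of Large Sample}

We use the following notation.

\noindent 1. The true value of $a$ is $a_0$. The density of $Z(0)$ is $f_0(j,x,\Omega)$.

\noindent 2. The cumulative baselines are $\Lambda_0(t)=\int_0^t\lambda_0$ and $\Lambda_0^c(t)=\int_0^t\lambda_0^c$.

\noindent 3. The drift is $q(j,x,t\mid\Omega)=\E_\Omega[\epsilon(t)\mid J(t)=j,\ X(t)=x]$.

\medskip
The conditions of ZZZ, read as in Remark \ref{reading}, are these.

\medskip\noindent\textbf{C1}. Each $f_0(j,\cdot,\Omega_0)$ has full support, and $\E_{\Omega_0}e^{y\cdot X(0)}\ne1$ for all $y\neq0$. The values $\lambda_0(0)>0$ and $\lambda_0^c(0)>0$ are common to all setups.

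\noindent\textbf{C2}. For every $\Omega$ with $a\ne a_0$ and every $j$, either
\begin{itemize}
\item[(i)] the densities $f_0(j,\cdot,\Omega)$ and $f_0(j,\cdot,\Omega_0)$ differ, or
\item[(ii)] for some $t>0$, the matrix $\nabla_xq(j,x,t\mid\Omega)-\nabla_xq(j,x,t\mid\Omega_0)$ converges as $|x|\to\infty$ to a matrix with an eigenvalue off the imaginary axis.
\end{itemize}

\noindent\textbf{C3}. The parameters $a,b,b^c$ range over compact Euclidean sets that contain the true values in their interiors.

\noindent\textbf{C4}. Let $\ell_\Omega=\log p(O\mid\Omega)$, and differentiate in $(a,b,b^c)$. For every $\Omega$, the variables $\ell_\Omega$, $|\nabla\ell_\Omega|^2$ and $\nabla^2\ell_\Omega$ are $P_{\Omega_0}$-integrable. With $\mathcal I=\E_{\Omega_0}\nabla\ell_{\Omega_0}\nabla\ell_{\Omega_0}^\top$ and $\mathcal H=\E_{\Omega_0}\nabla^2\ell_{\Omega_0}$, both $\mathcal I$ and $-\mathcal H$ are positive definite.

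\noindent\textbf{C5}. Each $q(j,\cdot\mid\Omega)$ is $C^2$, and is continuous in $\Omega$ for the topology of $C^2$ convergence on compact sets.

\noindent\textbf{C6}. The density $p(\cdot\mid\Omega_0)$ is $C^1$ with bounded first derivatives.

\noindent\textbf{C7}. The tuning constants satisfy $N=O(n)$, $dt=O(1/n)$, $nh^3\to0$ and $nh\to\infty$.

\begin{remark}\label{reading}
Three points of interpretation arise.

First, ZZZ print C2 for all $\Omega\ne\Omega_0$. Changing $b$ alone changes neither $f_0$ nor $q$, so this literal version cannot hold on the product domain of C3. We impose it for $a\ne a_0$, which is how their proof uses alternative (ii). Our first counterexample to (I) satisfies the literal version too.

Second, ZZZ require $\mathcal H$ itself to be positive definite. Since $\mathcal H=-\mathcal I$ in a regular model, we treat this as a sign slip.

Third, C1 can be read as requiring every value of $J(0)$ to have positive probability. On the other hand, the count starts at zero in their definition (1.4) and their Algorithm 3. In that case we require full support only at $j=0$. Our second counterexample works under both readings.
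\end{remark}

\begin{theorem}\label{false}
Assertions (I), (II) and (III) are false.
\begin{itemize}
\item[(a)] There is a model with a smooth Markov drift and $\lambda_0=\lambda_0^c\equiv1$ that satisfies C1 and C2 as printed and is not identifiable.
\item[(b)] There is a model with $\mathfrak p=2$ in which two setups with different $a$ have the same $P_\Omega$, and C1--C6 hold with either as the true setup. No estimator is consistent at both.
\item[(c)] In the model of (b), let $\hat\Lambda_n$ be any sequence of estimators of $\Lambda_0^c(1/2)$. There is a true setup satisfying C1--C6, with $C^\infty$ baselines, at which $\sqrt n\,(\hat\Lambda_n-\Lambda_0^c(1/2))$ is not bounded in probability. This holds even if $a,b,b^c,\lambda_0$ are known.
\end{itemize}
In (b) and (c), $J(0)$ may be either zero or Poisson.
\end{theorem}

For the corrected statements we introduce four conditions.

\medskip\noindent\textbf{H1}. In every setup $J(0)=0$. The true $\lambda_0$ is everywhere positive.

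\noindent\textbf{H2}. In every setup $q$ is $C^1$ and $\E[\epsilon(t)\mid Z(s),\,s\le t]=q(J(t),X(t),t\mid\Omega)$. Under $\Omega_0$, the law of $X(t)$ on $\{J(t)=0\}$ has full support for each $t$.

\noindent\textbf{H3}. The set $\Theta$ is a compact metric space, $T$ is almost surely finite in every setup, and $\Omega\mapsto P_\Omega$ is weakly continuous.

\noindent\textbf{H4}. The baselines are finitely parametrized, so that $\Theta\subset\R^k$, and $\Omega_0$ is an interior point. The map $\Omega\mapsto p(\cdot\mid\Omega)\in L^1$ is differentiable at $\Omega_0$, with linearly independent partial derivatives. For a given $\tau>0$, the map $\Omega\mapsto(\Lambda_0,\Lambda_0^c)\in C[0,\tau]^2$ is differentiable at $\Omega_0$.

\medskip
The identity in H2 follows from the Markov condition (2.5) that ZZZ use for simulation. The support clause ensures that the drift in C2(ii) is determined on all of $\R^d$. Condition H3 allows infinite-dimensional classes of baselines.

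\begin{theorem}\label{ident}
Assume C1 and H1. If $P_\Omega=P_{\Omega_0}$, then $\Omega$ and $\Omega_0$ have the same $b$, $b^c$, $\lambda_0$, $\lambda_0^c$ and initial law. In particular, the model is identifiable at $\Omega_0$ if the initial law determines $a$. It is also identifiable at $\Omega_0$ if C2 and H2 hold.
\end{theorem}

\begin{theorem}\label{est}
Assume H3 and either set of conditions for identifiability in Theorem \ref{ident}. Then $\check\Omega\to\Omega_0$ in probability. If H4 also holds, then $\sqrt n(\check\Omega-\Omega_0)$ converges to a centered normal law, and $\sqrt n(\check\Lambda_0-\Lambda_0,\ \check\Lambda_0^c-\Lambda_0^c)$ converges weakly in $C[0,\tau]^2$ to a centered Gaussian process.
\end{theorem}

\begin{remark}
The observed law is the law of the subjects at risk, multiplied by the hazard. Theorem \ref{ident} removes this factor and then reads the other parameters from the balance equation. Three ideas are taken from ZZZ: applying C1 at time zero, recovering $\lambda_0$ from the survival function, and contradicting C2(ii) with an invariant measure.

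The order of the steps differs. ZZZ deduce an invariant measure before identifying the jump intensity, in step iii) of the proof of their Lemma A.3. At that stage a change of drift can still be offset by a change of jump intensity, as Example \ref{ex1} shows. We identify the jump intensity first.
\end{remark}

\section{Examples}

The first example proves Theorem \ref{false}(a). It also shows that $J(0)=0$ cannot simply be dropped from Theorem \ref{ident}.

\begin{example}\label{ex1}
Let $g$ be the probability density proportional to $e^{-2\cosh x}$, and put
\[
c=\int g(x)\cosh x\,dx,\qquad
w(x)=\frac1{g(x)}\int_{-\infty}^x(c-\cosh y)\,g(y)\,dy .
\]
There are two setups, $a=1$ and $a=-1$. They have $d=2$, $b=0$, $b^c=(0,a,0)$ and $\lambda_0=\lambda_0^c\equiv1$. Take $J(0)\sim\mathrm{Poisson}(1)$, $X_1(0)\sim g$ and $V\sim N(0,1)$ independent. The count jumps at rate $e^{aX_1}$, and
\begin{equation}\label{drift1}
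X_1'(t)=\Big(1-\frac{J(t)}{1+ct}\Big)\Big(w(X_1(t))+\frac a2\Big),\qquad X_2(t)=Ve^{X_1(t)}.
\end{equation}
\end{example}

The second example proves parts (b) and (c). Its process is not Markov: survival selects on a hidden variable that is correlated with the later motion. It shows that the identity in H2 cannot be dropped either.

\begin{example}\label{ex2}
Fix $\psi\in C_c^\infty(1,2)$ with $\psi\ge0$ and $\int\psi=\log2$. Fix $r\in C_c^\infty(2,4)$ with $r(3)=0$ and $r'(3)=1$. Let $U$ be centered normal with variance $e^{a^2}$. Independently of $U$, let $\xi,\zeta\in\{0,1\}$ satisfy
\[
\Pr(\xi=1)=\tfrac12,\qquad
\Pr(\zeta=1\mid\xi=0)=\tfrac12+\tfrac a8,\qquad
\Pr(\zeta=1\mid\xi=1)=\tfrac12-\tfrac a4 .
\]
Let $J(0)$ be zero or an independent Poisson$(1)$ variable, and set
\begin{equation}\label{path2}
X(t)=e^{\zeta r(t)}\log\big(e^U+\xi\psi(t)\big).
\end{equation}
The parameters range over
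\[
a\in[-1,1],\qquad(\beta,u)\in[-1,1]\times[\tfrac12,\tfrac32],\qquad(\gamma,v)\in[-2,0]\times[-\tfrac18,\tfrac18].
\]
Fix a smooth $\bar\kappa$ with $\bar\kappa(0)=1$, positive on $[0,1)$ and zero on $[1,\infty)$. The baseline $\lambda_0$ ranges over smooth functions with $\lambda_0(0)=1$ and values in $[\frac12,2]$. The baseline $\lambda_0^c$ ranges over
\[
\mathcal K=\{\kappa\in C^\infty[0,\infty):\ \kappa(0)=1,\ \bar\kappa/2\le\kappa\le2\bar\kappa\}.
\]
The true setups we use are
\begin{equation}\label{truth}
\Omega^\pm_\kappa:\qquad a=\pm\tfrac12,\quad(\beta,u)=(0,1),\quad(\gamma,v)=(-1,0),\quad\lambda_0\equiv1,\quad\lambda_0^c=\kappa\in\mathcal K .
\end{equation}
\end{example}

\section{Discussion}

When the count starts at zero and $\lambda_0>0$, condition C1 identifies both regression vectors and both baselines, with no Markov assumption. Identifiability does not give a root-$n$ rate, however. Each subject reveals its count only once, so $\Lambda_0^c(t)$ behaves like a regression function evaluated at a point. Slower rates are familiar for panel counts \citep{wz}.

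Theorem \ref{est} is weaker than (II) and (III). It changes the estimator, assumes exact and more numerous simulations, and uses H3 and H4 in place of C3--C7. We do not decide whether the estimator of ZZZ, tuned by C7, is consistent under H1 and H2. Nor do we decide when $(a,b,b^c)$ and $\Lambda_0$ can be estimated at rate $\sqrt n$ with nonparametric baselines.

\appendix
\section{Proof of Theorem \ref{ident}}

For a function $F$ of $(t,j,x)$, put
\[
m_t^j(F)=\E[F(t,j,X(t));\ J(t)=j,\ T>t],\qquad m_t^{-1}=0.
\]
Thus $m_t^j$ is a finite measure on $\R^d$, and $\sum_jm_t^j(1)=\Pr(T>t)>0$. If $F$ is continuous and vanishes for $x$ outside a compact set, then $m_t^j(F)$ is right-continuous in $t$, by bounded convergence.

We need two lemmas. The first is the usual forward equation; see \citet{davis} for the Markov case. The conclusion of the second is used without proof in ZZZ. We prove it with a quadratic form of the kind in the inertia theorem of \citet{os}.

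\begin{lemma}\label{balance}
For $\varphi\in C_c^1(\R^d)$, let $D_t^j(\varphi)=\E[\epsilon(t)\cdot\nabla\varphi(X(t));\ J(t)=j,\ T>t]$. Then
\begin{gather}
\Pr(J(T)=j,\ X(T)\in dx,\ T\in dt)=\lambda_0(t)e^{\beta j+u\cdot x}\,m_t^j(dx)\,dt,\label{obs}\\
m_t^j(\varphi)=m_0^j(\varphi)+\int_0^t\Big\{D_s^j(\varphi)-m_s^j\big((\lambda+\lambda^c)\varphi\big)+m_s^{j-1}(\lambda^c\varphi)\Big\}ds.\label{fwd}
\end{gather}
If $J(0)=0$, then also
\begin{equation}\label{flux}
\int_0^tm_s^j(\lambda^c)\,ds=\Pr(J(T)>j,\ T\le t)+\sum_{i>j}m_t^i(1).
\end{equation}
\end{lemma}

\begin{lemma}\label{noinv}
Let $w:\R^d\to\R^d$ be $C^1$. Suppose its Jacobian matrix converges at infinity to a matrix $M$ with an eigenvalue off the imaginary axis. Then no finite measure $m$ of full support satisfies $m(w\cdot\nabla\varphi)=0$ for all $\varphi\in C_c^1(\R^d)$.
\end{lemma}

\subsection{Proof of Lemma \ref{balance}}

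Given the longitudinal history, $T$ has density $\lambda(t,Z(t))S(t)$. This is \eqref{obs}.

For \eqref{fwd}, apply the product rule to $\varphi(X(t))S(t)1\{J(t)=j\}$, using
\[
d1\{J(t)=j\}=\big(1\{J(t-)=j-1\}-1\{J(t-)=j\}\big)\,dJ(t).
\]
Take expectations and replace $dJ$ by its compensator $\lambda^c\,dt$. All terms are integrable, because $\varphi$ has compact support and $\E|\epsilon|$ is locally bounded.

By the same compensation, the left side of \eqref{flux} equals $\E\int_0^tS(s)1\{J(s-)=j\}\,dJ(s)$. This is the probability of a jump from $j$ to $j+1$ by time $t\wedge T$, which is the right side. \qed

\subsection{Proof of Lemma \ref{noinv}}

Integration along rays gives $w(x)=Mx+o(|x|)$. Changing the sign of $w$ if necessary, take $Mz=\alpha z$ with $z\in\mathbb C^d\setminus\{0\}$ and $\operatorname{Re}\alpha>0$. Choose $0<c<\operatorname{Re}\alpha$ such that $2c$ is not a sum of two eigenvalues of $M$, equal or distinct. Then
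\[
M^\top Q+QM-2cQ=I
\]
has a unique solution $Q$, which is real and symmetric. Since $2(\operatorname{Re}\alpha-c)z^*Qz=|z|^2$, the form $V(x)=x^\top Qx$ takes positive values. Moreover,
\[
w\cdot\nabla V=2cV+|x|^2+o(|x|^2).
\]
For large $R$ this is positive on the nonempty open set $\{V>R\}$. Hence $F=\arctan\big((V-R)_+^2\big)$ is bounded and $C^1$, and $w\cdot\nabla F\ge0$, with strict inequality on that set.

Take $\chi\in C_c^1$ with $\chi\ge0$ and $\chi=1$ on the unit ball, and put $\chi_k(x)=\chi(x/k)$. The linear growth of $w$ gives $|w\cdot\nabla\chi_k|\le C1\{|x|\ge k\}$. If $m$ existed, the test function $\chi_kF$ would give
\[
m(\chi_k\,w\cdot\nabla F)=-m(F\,w\cdot\nabla\chi_k)\longrightarrow0 .
\]
By Fatou's lemma $m(w\cdot\nabla F)=0$, which contradicts full support. \qed

\subsection{Proof of the theorem}

Let plain symbols refer to $\Omega_0$, and tildes to a setup with the same observed law. By \eqref{obs} and right-continuity,
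\begin{equation}\label{same}
\lambda_0(t)e^{\beta j+u\cdot x}\,m_t^j(dx)=\tilde\lambda_0(t)e^{\tilde\beta j+\tilde u\cdot x}\,\tilde m_t^j(dx)\qquad\text{for all }j\text{ and all }t\ge0.
\end{equation}

\noindent\textbf{i) The vector $u$ and the initial law.}
At $t=j=0$, equation \eqref{same} gives $\tilde m_0^0=e^{(u-\tilde u)\cdot x}m_0^0$. Both $m_0^0$ and $\tilde m_0^0$ are probability measures. By C1, $\tilde u=u$, and so $\tilde m_0^0=m_0^0$.

\medskip\noindent\textbf{ii) The coefficients $\beta$ and $v$.}
As $s\downarrow0$ we have $\Pr(J(s)=1)\to0$. Thus $m_s^1(1)\to0$, and $D_s^1(\varphi)\to0$ by the Cauchy--Schwarz inequality. Equation \eqref{fwd} with $j=1$ yields
\begin{equation}\label{first}
t^{-1}m_t^1(\varphi)\longrightarrow\lambda_0^c(0)\,m_0^0(e^{v\cdot x}\varphi)\qquad(t\downarrow0),
\end{equation}
and likewise with tildes. Divide \eqref{same} at $j=1$ by $t$ and let $t\downarrow0$. The baselines agree at zero and are positive there, so
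\[
e^{\beta+v\cdot x}m_0^0=e^{\tilde\beta+\tilde v\cdot x}m_0^0 .
\]
Full support gives $\tilde\beta=\beta$ and $\tilde v=v$.

\medskip\noindent\textbf{iii) The baseline $\lambda_0$.}
Now \eqref{same} reads $\lambda_0(t)m_t^j=\tilde\lambda_0(t)\tilde m_t^j$. In both setups the masses add up to the observed quantity $\Pr(T>t)>0$. Hence $\tilde\lambda_0=\lambda_0$. Since $\lambda_0>0$, it follows that $\tilde m_t^j=m_t^j$ for all $j$ and $t$.

\medskip\noindent\textbf{iv) The coefficient $\gamma$ and the baseline $\lambda_0^c$.}
The right side of \eqref{flux} is now the same in both setups. Differentiating in $t$ shows that, for almost every $t$,
\[
\lambda_0^c(t)e^{\gamma j}=\tilde\lambda_0^c(t)e^{\tilde\gamma j}\qquad\text{whenever }m_t^j\ne0 .
\]
For small $t>0$ we have $\lambda_0^c(t)>0$ and $m_t^0\neq0$, and also $m_t^1\ne0$ by \eqref{first}. So $\tilde\gamma=\gamma$. For every $t$ some $m_t^j$ is nonzero, so $\tilde\lambda_0^c=\lambda_0^c$ by continuity. This proves the first two assertions.

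\medskip\noindent\textbf{v) The parameter $a$.}
Assume C2 and H2. Since $S(t)$ depends only on the path up to $t$, H2 gives $D_t^0(\varphi)=m_t^0(q\cdot\nabla\varphi)$, and likewise with tildes. All other terms of \eqref{fwd} agree in the two setups. Subtracting and using right-continuity, we get
\[
m_t^0\big((\tilde q-q)\cdot\nabla\varphi\big)=0\qquad\text{for all }t\text{ and all }\varphi\in C_c^1(\R^d).
\]
The measure $m_t^0$ has full support, by H2 and $S(t)>0$. At $j=0$, Lemma \ref{noinv} therefore excludes C2(ii), and step i) excludes C2(i). Hence $\tilde a=a_0$. \qed

\section{Proof of Theorem \ref{est}}

This is the standard minimum distance argument; compare \citet{pp} and \citet{briol}.

The map $\nu\mapsto K*\nu$ is bounded and linear from finite signed measures to $L^2$. It is injective, because the Fourier transform of $K$ has no zeros. Also,
\[
\|K*\nu\|^2=\iint(K*K)(o-o')\,\nu(do)\,\nu(do'),
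\]
so H3 makes $\Omega\mapsto\mu_\Omega$ continuous. By compactness, the sets $G_n$ exist.

Put $\hat\mu=K*\mathbb P_n$ and $W_n=\sqrt n(\hat\mu-\mu_{\Omega_0})$. Computing variances gives
\[
\E\|W_n\|^2\le\|K\|^2,\qquad
\E\max_{\Omega\in G_n}\|K*Q_\Omega-\mu_\Omega\|^2\le\frac{|G_n|\,\|K\|^2}{N}=\frac{\|K\|^2}{n^2}.
\]
Therefore
\begin{equation}\label{near}
\|\hat\mu-\mu_{\check\Omega}\|\le\inf_{\Omega\in\Theta}\|\hat\mu-\mu_\Omega\|+O_P(1/n),
\end{equation}
and hence $\|\mu_{\check\Omega}-\mu_{\Omega_0}\|=O_P(n^{-1/2})$. By Theorem \ref{ident} and compactness, $\|\mu_\Omega-\mu_{\Omega_0}\|$ is bounded away from zero outside each neighborhood of $\Omega_0$. This proves consistency.

Under H4, the map $\Omega\mapsto\mu_\Omega$ has an injective derivative $\Gamma:\R^k\to L^2$ at $\Omega_0$. It follows that $\check s_n=\sqrt n(\check\Omega-\Omega_0)=O_P(1)$. Let $s_n=(\Gamma^*\Gamma)^{-1}\Gamma^*W_n$. The point $\Omega_0+s_n/\sqrt n$ lies in $\Theta$ with probability tending to one, so \eqref{near} gives
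\[
\|W_n-\Gamma\check s_n\|\le\|W_n-\Gamma s_n\|+o_P(1).
\]
Since $W_n-\Gamma s_n$ is orthogonal to the range of $\Gamma$, squaring gives $\|\Gamma(\check s_n-s_n)\|=o_P(1)$. Thus $\check s_n=s_n+o_P(1)$. The vector $s_n$ is a normalized sum of bounded, centered, independent and identically distributed vectors, so the central limit theorem applies. The delta method gives the limit of the cumulative baselines. \qed

\section{Proof of Theorem \ref{false}}

\subsection{Proof of part (a)}

Consider Example \ref{ex1}. The function $wg$ vanishes at $\pm\infty$, and $g'=-2g\sinh x$. L'H\^opital's rule gives $w(x)\to\pm\frac12$ as $x\to\pm\infty$. So $w$ is smooth and bounded, and for $a=\pm1$,
\[
\big((w+a/2)g\big)'=(c-\cosh x-a\sinh x)\,g=(c-e^{ax})\,g .
\]
Let $q_j(x,t)$ be the drift of $X_1$ in \eqref{drift1} when $J=j$. Before any explosion, the densities $f_j(x,t)$ of $(J(t),X_1(t))$ solve
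\[
\partial_tf_j+\partial_x(q_jf_j)=e^{ax}(f_{j-1}-f_j),\qquad f_{-1}=0 .
\]
Each $q_j$ is smooth and bounded. The method of characteristics therefore determines $f_0,f_1,\dots$ successively from their initial values.

Let $\pi_j(t)$ be the Poisson$(1+ct)$ probabilities. They satisfy $\pi_j'=c(\pi_{j-1}-\pi_j)$ and $j\pi_j/(1+ct)=\pi_{j-1}$. Hence
\[
\partial_t(\pi_jg)+\partial_x(q_j\pi_jg)
=c(\pi_{j-1}-\pi_j)g+(\pi_j-\pi_{j-1})(c-e^{ax})g
=e^{ax}(\pi_{j-1}-\pi_j)g .
\]
So $f_j=\pi_jg$ for both values of $a$. The total mass is one, so there is no explosion. The variables $V$ and $T\sim\mathrm{Exp}(1)$ are independent of each other and of $(J,X_1)$. Thus the two setups have the same observed law. The explicit marginals also show that $\E|\epsilon(t)|^2$ is locally bounded.

Every $f_0(j,\cdot,\Omega)$ is positive and $\E X(0)=0$, so strict Jensen's inequality gives C1. The drifts of $(X_1,X_2)$ in the two setups differ by
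\[
\Big(1-\frac j{1+ct}\Big)(1,x_2),\qquad\text{with Jacobian matrix}\quad\Big(1-\frac j{1+ct}\Big)\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
For each $j$, any $t>0$ with $1+ct\ne j$ verifies C2(ii). Condition H2 holds as well. \qed

\subsection{Proof of part (b)}

Consider Example \ref{ex2} and fix $\kappa\in\mathcal K$. Below, $C$ denotes a constant that may change from line to line.

\medskip\noindent\textbf{Equality of the observed laws.}
Under $\Omega_\kappa^\pm$ we have $\beta=v=0$. So $J$ is independent of $(X,T)$, and its law does not depend on the sign of $a$. Up to time $2$, the path of $X$ depends only on $(U,\xi)$, whose law does not depend on that sign either. Furthermore,
\[
\Pr(T>2\mid U,\xi,\zeta)=\exp(-2e^U)\,2^{-\xi}.
\]
Given $T>2$, the variable $U$ therefore has the same law in both setups and is independent of $\zeta$, while
\[
\Pr(\zeta=1\mid T>2)=\tfrac23\big(\tfrac12+\tfrac a8\big)+\tfrac13\big(\tfrac12-\tfrac a4\big)=\tfrac12 .
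\]
After time $2$ the path is $e^{\zeta r(t)}U$. Hence $P_{\Omega_\kappa^+}=P_{\Omega_\kappa^-}$. Any estimator of $a$ has the same law in both setups, and cannot converge to both $\frac12$ and $-\frac12$.

It remains to check C1--C6 with $\Omega_0$ equal to any setup in \eqref{truth}.

\medskip\noindent\textbf{Conditions C1--C3.}
Condition C1 holds because $X(0)=U$ is centered normal, and C3 holds by construction. In every setup, $J$ jumps only during $[0,1]$, when $X=U$. So $(\xi,\zeta)$ is independent of $(U,J)$. Since $X(3)=U$ and $\epsilon(3)=\zeta U$,
\[
q(j,x,3\mid\Omega)=x\,\E\zeta=\big(\tfrac12-\tfrac a{16}\big)x .
\]
This gives C2(ii), with limit $(a_0-a)/16$.

\medskip\noindent\textbf{Condition C5.}
Let $l$ be the lognormal density of $e^U$, and put $l_j(y)=l(y)\Pr_\Omega(J(1)=j\mid e^U=y)$. Extend both by zero to $y\le0$. The last probability is a transition probability of the birth chain with rates $e^{\gamma i}$, at time $y^v\Lambda_0^c(1)$. It is positive, and its derivatives grow at most like powers of $1/y$ as $y\downarrow0$. Thus $l_j$ is smooth on $\R$, and it depends continuously on $\Omega$ together with its derivatives. For $t\le2$,
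\[
q(j,x,t\mid\Omega)=\psi'(t)e^{-x}\,\frac{l_j(e^x-\psi(t))}{l_j(e^x)+l_j(e^x-\psi(t))}.
\]
For $t\ge2$, the drift is $r'(t)x\Pr(\zeta=1\mid J(t)=j,X(t)=x)$. By Bayes' formula this is again a smooth ratio with positive denominator. Both expressions vanish near $t=2$, and C5 follows.

\medskip\noindent\textbf{Condition C6.}
Let $\rho_j(s)$ be the probability of state $j$ at time $s$ for the birth chain with rates $e^{-i}$, started from $J(0)$. Both $\rho_j$ and $\rho_j'$ are bounded by one. We have $p(j,x,t\mid\Omega_0)=\rho_j(\Lambda_0^c(t))\,p_1(x,t)$, where $p_1$ is the density of $(X(T),T)$. For $t\le2$,
\begin{equation}\label{p1}
p_1(x,t)=\frac{e^{2x}}2\sum_{i=0}^1l\big(e^x-i\psi(t)\big)\exp\Big\{-t\big(e^x-i\psi(t)\big)-i\int_0^t\psi\Big\}.
\end{equation}
This is smooth and bounded with bounded first derivatives, because $l$ is a Schwartz function.

For $t\ge2$, the function $p_1$ is a mixture over $(\xi,\zeta)$ of products of three factors. They are $e^x$, a centered normal density with variance $e^{a^2+2\zeta r(t)}$, and
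\[
2^{-\xi}\exp\Big\{-\int_0^t\exp\big(xe^{\zeta(r(s)-r(t))}\big)ds\Big\}.
\]
The last factor and its first derivatives are at most $Ce^{C|x|}$, uniformly in $t$; for $t>4$, use $ye^{-y}\le1$. The normal density absorbs this bound. The two formulas agree near $t=2$. So C6 holds, and $p(\cdot\mid\Omega_0)$ is bounded.

\medskip\noindent\textbf{Integrability in C4.}
Let $L_\Omega$ be the likelihood of the complete data, namely $U,\xi,\zeta,J(0),T$ and the jump times $\tau_i<T$. It equals the density of the first four variables multiplied by
\[
\lambda(T,Z(T))\prod_i\lambda^c(\tau_i,Z(\tau_i-))\,\exp\Big\{-\int_0^T(\lambda+\lambda^c)(s,Z(s))\,ds\Big\}.
\]
The complete-data laws are mutually absolutely continuous, so
\begin{equation}\label{ratio}
p(o\mid\Omega)=p(o\mid\Omega_0)\,\E_{\Omega_0}[L_\Omega/L_{\Omega_0}\mid O=o].
\end{equation}

Given $o=(j,x,t)$, equation \eqref{path2} allows at most four values of $U$. Let $R$ be the largest of their absolute values. Each value either satisfies $|U|\le C|x|$, or equals $\log(e^x-\psi(t))$ with $t\le2$. Hence every compatible path satisfies
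\[
\sup_sX(s)\le C(1+|x|),\qquad\sup_s|X(s)|\le C(1+R),
\]
and we have
\[
e^{R/2}\le e^{C|x|}+|e^x-\psi(t)|^{-1/2}1\{t\le2\}.
\]
Recall that $u>0$, $|v|\le\frac18$, and $X=U$ wherever $\lambda_0^c>0$. It follows that $\log(L_\Omega/L_{\Omega_0})$ and its first two derivatives in $(a,b,b^c)$ are bounded in absolute value, uniformly in $\Omega$, by
\[
B(o)=C(1+t)(1+R)^2e^{R/8}e^{C(j+|x|)}.
\]

Under $\Omega_0$, the variables $J(T)$ and $|X(T)|$ have all exponential moments. The variable $T$ has all moments, since its hazard is $e^U$ after time $4$. By \eqref{p1}, the pair $(e^{X(T)},T)$ has a bounded density on $\{T\le2\}$, so $\E e^{R/2}<\infty$. H\"older's inequality now gives $\E B(O)^2<\infty$.

For fixed $o$ these bounds justify differentiating \eqref{ratio}, which gives
\[
\nabla\ell_\Omega=\E_\Omega[\nabla\log L_\Omega\mid O],\qquad
\nabla^2\ell_\Omega=\E_\Omega[\nabla^2\log L_\Omega\mid O]+\operatorname{Var}_\Omega(\nabla\log L_\Omega\mid O).
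\]
Thus $|\ell_\Omega-\ell_{\Omega_0}|$, $|\nabla\ell_\Omega|^2$ and $|\nabla^2\ell_\Omega|$ are at most $C(B+B^2)$. Finally, $\ell_{\Omega_0}$ is integrable: the true density $p$ is bounded, and $p\log(1/p)\le p|o|+e^{-|o|}$.

\medskip\noindent\textbf{Definiteness in C4.}
At $\Omega_0$, the complete-data score consists of the score of the initial variables and two orthogonal square-integrable counting-process martingales. The predictable variation of each martingale is the negative of the corresponding block of $\nabla^2\log L$. So the complete data satisfy the information identity. Taking expectations in the last display then gives $\mathcal H=-\mathcal I$.

It remains to show that the five observed scores are linearly independent. For $j=0$ and $0<t<1$, the scores for $\beta$ and $\gamma$ vanish. Those for $a,u,v$ are
\[
a(x^2e^{-a^2}-1),\qquad x(1-te^x),\qquad-x\Lambda_0^c(t),
\]
which are linearly independent. For $j=1$ and $0<t<1$, let $\sigma$ be the time at which $J$ enters state $1$, with $\sigma=0$ if it starts there. The scores for $\beta$ and $\gamma$ are
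\[
1-e^x\,\E[t-\sigma\mid O=o],\qquad-e^{-1}\E[\Lambda_0^c(t)-\Lambda_0^c(\sigma)\mid O=o].
\]
As $t\downarrow0$, the first tends to one, while the second is nonzero and tends to zero. They are therefore linearly independent too, and $\mathcal I$ is positive definite. \qed

\subsection{Proof of part (c)}

We combine Le Cam's two-point method with the Baire category theorem. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ between total variation distance and Kullback--Leibler divergence; see \citet[Chapter 2]{tsy}.

Consider only the setups $\Omega_\kappa^+$, all of which satisfy C1--C6. Write $P_\kappa$ for the observed law and $\Lambda_\kappa(t)=\int_0^t\kappa$. The law of $(X(T),T)$ does not depend on $\kappa$. Given this pair, $J(T)$ can be generated from $J(0)$ by making a Poisson$(\Lambda_\kappa(T))$ number of attempts to jump, where an attempt from state $i$ succeeds with probability $e^{-i}$.

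For Poisson laws with means $s'$ and $s$, we have $\mathrm{TV}\le|s'-s|$ and $\mathrm{KL}\le(s'-s)^2/s$. Applying the same randomization to both laws increases neither quantity. Hence
\begin{equation}\label{dist}
\mathrm{TV}(P_{\kappa'},P_\kappa)\le\|\kappa'-\kappa\|_\infty,\qquad
\mathrm{KL}(P_{\kappa'}\,\|\,P_\kappa)\le\E\frac{(\Lambda_{\kappa'}(T)-\Lambda_\kappa(T))^2}{\Lambda_\kappa(T)} .
\end{equation}
Independent simulation draws used by the estimator change neither quantity, and we include them in $P_\kappa^n$.

Suppose that $\sqrt n(\hat\Lambda_n-\Lambda_\kappa(1/2))$ is bounded in probability for every $\kappa\in\mathcal K$. Then $\mathcal K$ is the union, over $L=1,2,\dots$, of the sets
\[
F_L=\Big\{\kappa:\ P_\kappa^n\big(\sqrt n\,|\hat\Lambda_n-\Lambda_\kappa(1/2)|>L\big)\le\tfrac14\ \text{ for all }n\Big\}.
\]
Give $\mathcal K$ the $C^\infty$ topology, in which it is completely metrizable. By the first bound in \eqref{dist}, each probability in this display is lower semicontinuous in $\kappa$. So $F_L$ is closed. By Baire's theorem some $F_L$ has an interior point $\kappa$. Moving it slightly towards $\bar\kappa$, we may assume $\bar\kappa/2<\kappa<2\bar\kappa$ on $[0,1)$.

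Since $T$ has a density, we can choose $0<\delta<\frac14$ such that
\[
9L^2\Pr(|T-\tfrac12|<\delta)\le\Lambda_\kappa(\tfrac14)/8 .
\]
Take $\chi\in C_c^\infty(\frac12-\delta,\frac12+\delta)$ with $0\le\chi\le1$ and $\chi(\frac12)=1$. Set
\[
\kappa_n=\kappa+3Ln^{-1/2}\chi'.
\]
For large $n$ we have $\kappa_n\in\mathcal K$, and $\kappa_n\to\kappa$, so eventually $\kappa_n\in F_L$. The values $\Lambda_{\kappa_n}(1/2)$ and $\Lambda_\kappa(1/2)$ differ by $3L/\sqrt n$. The event
\[
\big\{\sqrt n\,|\hat\Lambda_n-\Lambda_\kappa(1/2)|\le L\big\}
\]
thus has probability at least $\frac34$ under $P_\kappa^n$ and at most $\frac14$ under $P_{\kappa_n}^n$. But \eqref{dist} gives $\mathrm{KL}(P_{\kappa_n}^n\,\|\,P_\kappa^n)\le\frac18$, so these probabilities differ by at most $\frac14$. This is a contradiction. \qed

\begin{thebibliography}{99}

\bibitem[Altissimo and Mele(2009)]{am}
Altissimo F. and Mele A.
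\newblock Simulated non-parametric estimation of dynamic models.
\newblock \emph{Review of Economic Studies}, 76:413--450, 2009.

\bibitem[Andersen and Gill(1982)]{ag}
Andersen P.K. and Gill R.D.
\newblock Cox's regression model for counting processes: a large sample study.
\newblock \emph{Annals of Statistics}, 10:1100--1120, 1982.

\bibitem[Briol et~al.(2019)]{briol}
Briol F.-X., Barp A., Duncan A.B. and Girolami M.
\newblock Statistical inference for generative models with maximum mean discrepancy.
\newblock arXiv:1906.05944, 2019.

\bibitem[Cox(1972)]{cox}
Cox D.R.
\newblock Regression models and life-tables.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 34:187--220, 1972.

\bibitem[Davis(1984)]{davis}
Davis M.H.A.
\newblock Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 46:353--388, 1984.

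\bibitem[Dupuy et~al.(2006)]{dgm}
Dupuy J.-F., Grama I. and Mesbah M.
\newblock Asymptotic theory for the Cox model with missing time-dependent covariate.
\newblock \emph{Annals of Statistics}, 34:903--924, 2006.

\bibitem[Ostrowski and Schneider(1962)]{os}
Ostrowski A. and Schneider H.
\newblock Some theorems on the inertia of general matrices.
\newblock \emph{Journal of Mathematical Analysis and Applications}, 4:72--84, 1962.

\bibitem[Pakes and Pollard(1989)]{pp}
Pakes A. and Pollard D.
\newblock Simulation and the asymptotics of optimization estimators.
\newblock \emph{Econometrica}, 57:1027--1057, 1989.

\bibitem[Tsybakov(2009)]{tsy}
Tsybakov A.B.
\newblock \emph{Introduction to Nonparametric Estimation}.
\newblock Springer, 2009.

\bibitem[Wellner and Zhang(2000)]{wz}
Wellner J.A. and Zhang Y.
\newblock Two estimators of the mean of a counting process with panel count data.
\newblock \emph{Annals of Statistics}, 28:779--814, 2000.

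\bibitem[Zheng et~al.(2018a)]{zzz0}
Zheng Y., Zhao X. and Zhang X.
\newblock A novel approach to estimate the Cox model with temporal covariates and its application to medical cost data.
\newblock arXiv:1802.00665, 2018.

\bibitem[Zheng et~al.(2018b)]{zzz}
Zheng Y., Zhao X. and Zhang X.
\newblock A simulation-based approach to estimate joint model of longitudinal and event-time data with many missing longitudinal observations.
\newblock arXiv:1809.00100, 2018.

\end{thebibliography}

\end{document}
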